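# Merging Clusters Matches Regularization in Multitask Diffusion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion LMS for clustered multitask networks cooperates in two ways. It averages estimates inside each cluster, and it couples neighboring clusters through an $\ell_2$-regularizer. We ask whether the regularizer is still needed if the designer may merge clusters whose tasks differ. For small step-sizes and in the worst case over the tasks, it is not, up to a universal constant. On every network, one fixed merging into connected groups performs this well against the best regularization strength. In the other direction, regularization can lose a factor of order $\sqrt Q$ with $Q$ clusters, and this order is sharp. When all clusters are mutually adjacent, merging also matches every asymmetric regularization, so asymmetry gains at most a constant factor.

## 1. Introduction

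Multitask adaptive networks estimate several related parameter vectors from streaming data. In the clustered model of Chen, Richard and Sayed [1], nodes with a common task run diffusion LMS, and a quadratic penalty draws adjacent clusters together. That paper closes by proposing asymmetric penalties, which were developed in [2]. Later studies have treated single-task diffusion applied to unequal tasks [3], optimized inter-cluster cooperation [4], the influence of the graph spectrum [5], and learned task graphs [6].

These works analyze or tune a given cooperation mechanism. The algorithm of [1] contains two mechanisms, and it is natural to ask whether one can do the work of the other. A designer could switch the regularizer off, merge the clusters into connected groups, and run ordinary diffusion in each group. No message would then cross a group boundary. The difficulty is that the groups must be fixed before the tasks are known, so one partition must serve all admissible tasks. We show that such a partition exists on every network when task similarity is measured by the regularizer itself (Theorem 1). We then determine the loss in the reverse direction (Theorem 2) and treat asymmetric weights (Theorem 3).

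The closest earlier result we know writes the Laplacian smoother $S$ as an average of block averages over a random spanning forest [7], [8]. It provides a random partition, with mean squared bias $\langle u,(I-S)u\rangle$. This can be arbitrarily larger than the squared bias $\|(I-S)u\|^2$ of regularization, even in the worst case, when the spectrum has a gap. We remove both the randomness and this loss. Oveis Gharan and Trevisan [9] obtain connected partitions, with guarantees on conductance, from an eigenvalue gap that grows with the number of parts. Our construction requires only a constant ratio between consecutive eigenvalues.

**Notation.** The letters $C,c$ denote positive universal constants that may change between occurrences. Cluster $p$ has $n_p$ nodes. For a set $X$ of clusters, $n(X)=\sum_{p\in X}n_p$, and $|X|$ is its cardinality. Functions on clusters carry the inner product $\langle f,g\rangle=\sum_pn_pf_pg_p$. Quadratic forms extend to vector-valued functions by summing over coordinates. Finally, $x_+=\max(x,0)$ and $x_-=(-x)_+$.

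## 2. Network model and problem formulation

### 2.1 Clustered multitask network

The network has $N$ nodes, divided into $Q\ge2$ connected clusters $\mathcal C_p$. Node $k$ belongs to cluster $\mathcal C(k)$, has neighborhood $\mathcal N_k$, and observes $d_k(i)=x_k^\top(i)w_k^\star+z_k(i)$. The task $w_k^\star\in\mathbb R^L$ depends only on the cluster. Regressors and noises are zero-mean, mutually independent, and i.i.d. in time, and the regressors have finite fourth moments. We take regression covariances $R_{x,k}=I_L$ and noise variances $\sigma_{z,k}^2=\sigma_z^2>0$. Remark 1 relaxes this assumption.

Without measurement exchange, the strategy of [1], [2] is
$$
\begin{aligned}
\psi_k(i+1)&=w_k(i)+\mu\,[d_k(i)-x_k^\top(i)w_k(i)]\,x_k(i)+\mu\tau\!\!\sum_{\ell\in\mathcal N_k\setminus\mathcal C(k)}\!\!\rho_{k\ell}\,[w_\ell(i)-w_k(i)],\\
w_k(i+1)&=\sum_{\ell\in\mathcal N_k\cap\mathcal C(k)}a_{\ell k}\,\psi_\ell(i+1).
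\end{aligned}\tag{1}
$$
Here $\tau,\rho_{k\ell}\ge0$, and $A=(a_{\ell k})$ is doubly stochastic and primitive on each cluster. Let $\gamma_{pq}=\sum_{k\in\mathcal C_p,\ell\in\mathcal C_q}\rho_{k\ell}$ and
$$
(\Lambda f)_p=\frac1{n_p}\sum_q\gamma_{pq}(f_p-f_q),\qquad P_t=e^{-t\tau\Lambda},\qquad S=(I+\tau\Lambda)^{-1}=\int_0^\infty e^{-t}P_t\,dt.
$$
The matrices $P_t$ and $S$ are nonnegative, with unit row sums.

A *merging* is a partition $\mathcal P$ of the clusters into groups that induce connected subnetworks. Its strategy is (1) with $\tau=0$ and the groups in place of the clusters. For any partition, let
$$
V_{\mathcal P}(f)=\sum_{X\in\mathcal P}\min_a\sum_{p\in X}n_p(f_p-a)^2 .
$$

Squared bias and variance are comparable when the tasks differ by order $\sqrt\mu$. We therefore write the task of cluster $p$ as $w_0+\sqrt\mu\,u_p$. Let $\zeta^*$ be the steady-state network mean-square deviation (MSD), and put $\nu=L\sigma_z^2/2$. The next lemma is a standard small step-size computation (compare [5]).

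**Lemma 1** (Small step-size MSD). *As $\mu\to0$, the quantity $N\zeta^*/\mu$ for strategy (1) tends to*
$$
\|u-Su\|^2+\nu\sum_pn_pv_p,\qquad v_p=2\int_0^\infty e^{-2t}\sum_q\frac{P_t(p,q)^2}{n_q}\,dt. \tag{2}
$$
*For symmetric weights, $\sum_pn_pv_p=\operatorname{tr}S$. For a merging, the limit is*
$$
V_{\mathcal P}(u)+\nu|\mathcal P|. \tag{3}
$$

*Proof.* Stack all vectors over the nodes. Let $\mathcal A=A\otimes I_L$, $H=\operatorname{diag}\{R_{x,k}\}$ and $G=\operatorname{diag}\{\sigma_{z,k}^2R_{x,k}\}$. Let $\mathcal L$ be the block Laplacian of $\rho$, and set $B=\mathcal A^\top[I-\mu(H+\tau\mathcal L)]$. Then $y(i)=(w(i)-\mathbf 1\otimes w_0)/\sqrt\mu$ satisfies
$$
y(i+1)=By(i)+\mu\mathcal A^\top Hu+\mathcal A^\top e(i).
$$
Given the past, $e(i)$ has zero mean and covariance $\mu G+O(\mu^2)\|u-y(i)\|^2$.

The powers of $\mathcal A^\top$ converge to the orthogonal projection $\Pi$ onto vectors constant on each cluster, or on each group for a merging. On the range of $\Pi$, the eigenvalues of $M=\Pi(H+\tau\mathcal L)\Pi$ have positive real parts. By first-order perturbation theory, a similarity $I+O(\mu)$ splits $B$ into the block $I-\mu M+O(\mu^2)$ and a block converging to a stable matrix.

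Hence $\sum_j\|B^j\|^2=O(1/\mu)$. The recursion is thus mean-square stable for small $\mu$, and the $O(\mu^2)$ part of the noise contributes $O(\mu)$. Summing the series for the mean and covariance gives
$$
\lim_{\mu\to0}\frac{N\zeta^*}\mu=\|u-M^{-1}\Pi Hu\|^2+\int_0^\infty\operatorname{tr}\big(e^{-tM}\Pi G\Pi e^{-tM^\top}\big)\,dt. \tag{4}
$$
Now $H=I$ and $G=\sigma_z^2I$. The operator $M$ acts as $I+\tau\Lambda$ for (1), and as $I$ for a merging. ∎

### 2.2 Problem formulation

A *similarity class* $\mathcal U$ consists of all random $u$ satisfying a given family of constraints
$$
\sum_{p<q}\alpha_{pq}\,E\|u_p-u_q\|^2\le\delta^2,\qquad \alpha_{pq}\ge0,
$$
which together keep every $E\|u_p-u_q\|^2$ bounded. Separate bounds for each pair of neighbors are one example. The *risks* $R(\tau)$ and $R(\mathcal P)$ are the suprema over $\mathcal U$ of the expectations of (2) and (3). We seek $\mathcal P$ with $R(\mathcal P)\le CR(\tau)$.

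The setting of [1] is the *matched case*. The weights are symmetric, the graph with edges $\{\gamma_{pq}>0\}$ is connected, and the only constraint is $E\,\mathcal E(u)\le\delta^2$, where
$$
\mathcal E(f)=\langle f,\Lambda f\rangle=\sum_{p<q}\gamma_{pq}(f_p-f_q)^2
$$
is the regularizer. Deterministic tasks then attain the suprema. With $0=\lambda_1<\lambda_2\le\dots\le\lambda_Q$ the eigenvalues of $\Lambda$, we have
$$
R(\tau)=\tau\delta^2b+\nu\operatorname{tr}S,\qquad b=\max_j\frac{\tau\lambda_j}{(1+\tau\lambda_j)^2},\qquad R(\mathcal P)=\delta^2\sup_{f\perp\mathbf 1}\frac{V_{\mathcal P}(f)}{\mathcal E(f)}+\nu|\mathcal P|. \tag{5}
$$

## 3. Construction of the merged clusters

Sections 3.1–3.3 concern the matched case, with $\tau$ absorbed into the weights so that $\tau=1$. By (5), we need $O(\operatorname{tr}S)$ connected groups with $V_{\mathcal P}\le Cb\,\mathcal E$. Section 3.1 achieves this when $b$ is bounded below, and Sections 3.2–3.3 when $b$ is small. Section 3.4 prepares for general classes.

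### 3.1 Merging along a spanning forest

We apply the interlacing method of [10] to forests. It was applied to volume sampling of matrix columns in [11].

**Proposition 1.** *Let $t_0=\operatorname{tr}S-1$. For every integer $k$ with $t_0<k\le Q$, some merging into $k$ groups satisfies*
$$
V_{\mathcal P}(f)\le\frac{t_0}{k-t_0}\,\mathcal E(f)\qquad\text{for all }f.
$$

*Proof.* We may assume $r=Q-k\ge1$. Work on $\mathbf 1^\perp$. For an edge $e=pq$, define $\beta_e$ by $\langle\beta_e,f\rangle=f_p-f_q$. For a set $F$ of $r$ edges, let $B_F$ have columns $\beta_e$, $e\in F$, and put
$$
\pi_F(x)=\det\big(B_F^*(xI-\Lambda^{-1})B_F\big).
$$
This polynomial vanishes if $F$ contains a cycle. Otherwise it has degree $r$ and positive leading coefficient, and the $k$ trees of $F$ form a merging $\mathcal P$. Its roots are the eigenvalues of $\Lambda^{-1}$ compressed to the range of $B_F$. That range is the orthogonal complement of the functions constant on groups. The largest root is therefore $\sup V_{\mathcal P}/\mathcal E$.

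For positive numbers $z_e$, let $\Lambda_z=\sum z_e\beta_e\beta_e^*$. The Cauchy–Binet formula gives
$$
\sum_F\Big(\prod_{e\in F}z_e\Big)\pi_F(x)=e_r\big(x\Lambda_z-\Lambda_z^{1/2}\Lambda^{-1}\Lambda_z^{1/2}\big), \tag{6}
$$
where $e_r$ is the elementary symmetric function of degree $r$ of the eigenvalues. If $\operatorname{Im}x>0$, these eigenvalues lie in the open upper half-plane, so $e_r\ne0$ by the Gauss–Lucas theorem. Thus (6) is real-rooted. Sending some $z_e$ to $0$ or $\infty$, the sum remains real-rooted, or is zero, when prescribed edges are excluded from or forced into $F$.

We use the following fact [10, Sec. 4]. Suppose two polynomials have equal degrees and positive leading coefficients, and all their convex combinations are real-rooted. Then one of them has largest root at most that of their sum. Starting from $z=\gamma$ and deciding the edges one at a time, we reach a forest whose largest root is at most that of $e_r(x\Lambda-I)$. The latter polynomial is proportional to $x^r\chi^{(k-1)}(1/x)$, where $\chi(y)=\prod_{j\ge2}(\lambda_j-y)$.

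It remains to bound the roots of $\chi^{(k-1)}$ from below. For a polynomial $\pi$ with real roots $\theta_j$, and $y<\min\theta_j$, let
$$
h_\pi(y)=-\pi(y)/\pi'(y)=\Big(\sum_j(\theta_j-y)^{-1}\Big)^{-1}.
$$
This function is concave, and $1/h_{\pi'}=(1+h_\pi')/h_\pi$. Also $y+h_\pi(y)\le\min\theta_j$, strictly if $\deg\pi\ge2$. If $\deg\pi\ge2$ and $h_\pi(y)\ge a>0$, concavity gives $a\le h_\pi(y+a)-a\,h_\pi'(y+a)$, that is, $h_{\pi'}(y+a)\ge a$.

Since $h_\chi(-1)=1/t_0$, all roots of $\chi^{(k-1)}$ are at least $-1+k/t_0$. ∎

### 3.2 Attaching clusters to prescribed roots

The next lemma is a variant of the constrained sparsification theorems of Lau, Wang and Zhou [13] and Friedland [14]. It uses the partial coloring iteration of Reis and Rothvoss [12]. We include a proof because we need both a trace in place of the dimension and coefficient one in front of $r$.

**Lemma 2.** *Let $B_e$ be finitely many positive semidefinite matrices with $\sum B_e\preceq I$ and $\sum\operatorname{tr}B_e\le d$, where $d\ge1$. Given $r$ linear functionals, there is a vector $s\ge0$ on which they take the same values as on $\mathbf 1$, with*
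$$
|\operatorname{supp}s|\le r+Cd,\qquad\Big\|\sum_e(s_e-1)B_e\Big\|\le\tfrac12 .
$$

*Proof.* If all $B_e$ vanish, this is Carathéodory's theorem. Otherwise add the functional $s\mapsto\sum s_e\operatorname{tr}B_e$, start from $s=\mathbf 1$, and repeat the following step.

Put $D_e=s_eB_e$ and $D=\sum D_e$, and work on the range of $D$. We have $\operatorname{tr}D\le d$ and, inductively, $D\preceq2I$. Let $\mathcal H$ be the space of vectors $x$, indexed by $\operatorname{supp}s$, for which all the functionals vanish at $(s_ex_e)$. Let $h=\dim\mathcal H$. Stop if $h<600^2d$, since $|\operatorname{supp}s|\le h+r+1$.

Otherwise set $\epsilon=10\sqrt{d/h}\le1/60$ and $X_\pm=\sum(\pm x_e-\epsilon x_e^2)D_e$. Minimize
$$
\theta+\frac{\epsilon^2}{2d}\sum_\pm\operatorname{tr}(DN_\pm),\qquad N_\pm=(\theta I-X_\pm)^{-1},
$$
over $x\in\mathcal H$ with $\|x\|_\infty\le1$ and $\theta I\succ X_\pm$. Because $X_++X_-\succeq-4\epsilon I$, every feasible $\theta$ exceeds $-2\epsilon$. The value at $(x,\theta)=(0,\epsilon)$ is at most $2\epsilon$. So a minimizer exists and satisfies
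$$
\theta\le2\epsilon,\qquad\sum_\pm\operatorname{tr}(DN_\pm)\le8d/\epsilon,\qquad\Big\|\sum x_eD_e\Big\|\le4\epsilon .
$$

Choose a minimizer with as many coordinates $\pm1$ as possible. Let $\mathcal H'$ consist of the vectors in $\mathcal H$ that vanish on those coordinates. By this choice, no nonzero vector of $\mathcal H'$ is supported on $\{e:D_e=0\}$.

Put $G_\pm=N_\pm DN_\pm$ and $\omega_e=\sum_\pm\operatorname{tr}(G_\pm D_e)$, which is positive when $D_e\neq0$. For $y\in\mathcal H'$, second-order optimality reads
$$
\sum_\pm\operatorname{tr}(G_\pm Y_\pm N_\pm Y_\pm)\ge\epsilon\sum_e\omega_ey_e^2,\qquad Y_\pm=\sum_e(\pm1-2\epsilon x_e)y_eD_e .
$$
The left side is a positive semidefinite form in unrestricted $y$. Since $D_eN_\pm D_e\preceq\operatorname{tr}(N_\pm D_e)D_e$, its diagonal entries are at most $4\omega_e\sum_\pm\operatorname{tr}(N_\pm D_e)$. Its trace relative to $\sum\omega_ey_e^2$ is thus at most $32d/\epsilon$. Hence $\dim\mathcal H'\le32d/\epsilon^2\le h/2$.

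Consequently, either the coordinates with $x_e=1$ or those with $x_e=-1$ impose at least $h/4$ independent conditions on $\mathcal H$. Replacing $x$ by $-x$ if necessary, assume the latter. Replace $s_e$ by $s_e(1+x_e)$, which reduces $h$ to at most $3h/4$.

Successive values of $\epsilon$ grow by a factor of at least $\sqrt{4/3}$. The accumulated error is therefore at most $\frac4{60}(1-\sqrt{3/4})^{-1}<\frac12$. ∎

**Lemma 3.** *Let $K$ be a nonempty set of clusters such that $\|f\|^2\le\beta\,\mathcal E(f)$ whenever $f$ vanishes on $K$. Let $\mathcal F$ be a space of functions of dimension at most $d$, where $d\ge1$. Then there is a rooted spanning forest, whose roots are $K$ and at most $Cd$ other clusters, such that*
$$
\sum_pn_p(f_p-f_{o(p)})^2\le\tfrac32\beta\,\mathcal E(f)\qquad(f\in\mathcal F),
$$
*where $o(p)$ is the root of $p$.*

*Proof.* On each component of the complement of $K$, take a positive first eigenfunction of $\Lambda$ with zero boundary values. Their sum $\psi$ vanishes on $K$ and satisfies $\Lambda\psi\ge\psi/\beta>0$ elsewhere.

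Orient each edge $e=pq$ so that $l_e=\psi_p-\psi_q>0$, and discard edges with equal endpoint values. The flow $\gamma_el_e$ has net outflow $n_p(\Lambda\psi)_p\ge n_p\psi_p/\beta$ at each $p\notin K$.

Apply Lemma 2 to the forms $\gamma_e(\nabla_ef)^2$, where $\nabla_ef=f_p-f_q$, on $\mathcal F$ modulo constants with inner product $\mathcal E$. Take as functionals the $Q-|K|$ net outflows of $s_e\gamma_el_e$. Every $p\notin K$ keeps an outgoing edge, and at most $Q-|K|+Cd$ edges remain. So at most $Cd$ clusters keep two or more outgoing edges. Make these additional roots, and let every other cluster outside $K$ follow its unique edge. Each path reaches a root because $\psi$ decreases along it.

By induction along each tree, the clusters $p$ whose paths use $e$ satisfy $\sum n_p\psi_p\le\beta s_e\gamma_el_e$. By Cauchy–Schwarz,
$$
(f_p-f_{o(p)})^2\le\psi_p\sum_{e\in\text{path}(p)}(\nabla_ef)^2/l_e .
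$$
Multiplying by $n_p$ and summing gives at most $\beta\sum s_e\gamma_e(\nabla_ef)^2\le\frac32\beta\,\mathcal E(f)$. ∎

### 3.3 Merging across a spectral gap

**Proposition 2.** *There is a universal $b_0>0$ with the following property. If $b\le b_0$ and $d=|\{j:\lambda_j\le1\}|$, then some merging into at most $Cd$ groups satisfies $V_{\mathcal P}\le Cb\,\mathcal E$.*

We first build connected cores and then attach the remaining clusters to them. The use of a maximal family of poorly expanding sets as a backbone follows [9]. Improving such sets by smoothing and thresholding is an idea used by Kun [15].

*Proof.* Let
$$
\mathcal D(f)=\langle f,(I-S)f\rangle=\sum_{p<q}n_pS_{pq}(f_p-f_q)^2,\qquad\partial X=\mathcal D(\mathbf 1_X).
$$
Comparing eigenvalues gives
$$
\mathcal D(f)\le\mathcal E(f),\qquad\mathcal D(f)\le b\|f\|^2+b\,\mathcal E(f),\qquad\mathcal E(Sf)\le b\|f\|^2. \tag{7}
$$
Removing a set $Y$ from $X$ increases $\partial X$ by at most $n(Y)$. Cauchy–Schwarz gives $\int_0^\infty\partial\{f^2>a\}\,da\le\sqrt{2\mathcal D(f)}\,\|f\|$. This yields Cheeger's inequality: every $f\ne0$ has a nonempty $X\subseteq\operatorname{supp}f$ with
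$$
\partial X/n(X)\le\sqrt{2\mathcal D(f)}\,/\,\|f\|. \tag{8}
$$

*Step 1: the cores.* Call a nonempty set $X$ *isolated* if $\partial X\le n(X)/8$. Take disjoint isolated sets $X_1,\dots,X_m$ with $m$ as large as possible. The whole set is isolated, so $m\geq1$. On the span of their indicators, $\mathcal D\le\frac14\|\cdot\|^2$. On the span of the eigenvectors with $\lambda_j>1$, $\mathcal D\ge\frac12\|\cdot\|^2$. Hence $m\le d$.

Let $h_i=S\mathbf 1_{X_i}$. The sets $\Omega_i=\{h_i>\frac12\}$ are disjoint, since $\sum h_i\le1$. Let $g_i$ maximize
$$
65b\,\|(g-\tfrac12)_+\|^2-\mathcal E(g)\qquad\text{over }0\le g\le\mathbf 1_{\Omega_i}.
$$
The maximum is positive. Indeed, $g=(2h_i-1)_+$ has $\mathcal E(g)\le4b\,n(X_i)$ by (7). It also has $\|(g-\frac12)_+\|^2\ge n(X_i)/16$, because $h_i$ has mean at least $7/8$ on $X_i$.

It follows that $f=(g_i-\frac12)_+$ satisfies $\mathcal E(f)<65b\|f\|^2$. Both sides add over the connected components of $\{g_i>\frac12\}$, so the inequality holds for the restriction of $f$ to some component $K_i$. For small $b_0$, (7) and (8) give a nonempty $A_i\subseteq K_i$ with $\partial A_i\le n(A_i)/256$.

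First-order optimality gives $\Lambda g_i\le65b\,g_i$ wherever $g_i>0$. Expanding squares gives the identity
$$
\mathcal E(g\varphi)=\sum_{p<q}\gamma_{pq}g_pg_q(\varphi_p-\varphi_q)^2+\langle g\varphi^2,\Lambda g\rangle .
$$
With $\mathcal E_i$ the part of $\mathcal E$ on edges inside $\Omega_i$, we obtain
$$
\mathcal E(g_i\varphi)\le\mathcal E_i(\varphi)+65b\,\|g_i\varphi\|^2\qquad\text{for all }\varphi. \tag{9}
$$

*Step 2: a Poincaré inequality.* Let $X$ contain at most half of the mass of each $A_i$. We claim that $n(X)\le C\,\partial X$.

Let $Y$ be the union of those $A_i$ with $n(X\cap A_i)>n(A_i)/16$. For such $i$, maximality of $m$ shows that one of $A_i\cap X$ and $A_i\setminus X$ is not isolated. That piece has boundary above $n(A_i)/128$, so the cut between the two pieces is at least $n(A_i)/256$. These cuts are disjoint parts of $\partial X$, and hence $n(Y)\le256\,\partial X$.

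Put $X'=X\setminus Y$. Every $A_i\setminus X'$ is isolated, because $\frac1{256}+\frac1{16}\le\frac18\cdot\frac{15}{16}$. By maximality, $X'$ is empty or not isolated. Thus $n(X')\le8\,\partial X'\le8\,\partial X+8\,n(Y)$, which proves the claim.

If $f$ vanishes on at least half of the mass of each $A_i$, the claim and (8) give $\|f\|^2\le C\mathcal D(f)$. By (7), for small $b_0$ every such $f$ satisfies
$$
\|f\|^2\le Cb\,\mathcal E(f). \tag{10}
$$

*Step 3: oscillation on the cores.* For arbitrary $f$, let $a$ be its weighted median on $A_i$, and let $\varphi=(f-a)_\pm$. Inequality (10) applies to $g_i\varphi$. Combining it with (9) gives $\|g_i\varphi\|^2\le Cb\,\mathcal E_i(\varphi)$ for small $b_0$. Adding the two signs gives $\|g_i(f-a)\|^2\le Cb\,\mathcal E_i(f)$.

The left side can only decrease if $a$ is replaced by $c_i(f)=\langle g_i^2,f\rangle/\|g_i\|^2$. Define the linear map $Tf=\sum_ig_i\,(f-c_i(f))$. Its summands have disjoint supports, so each edge meets at most two of them. Using (9) again,
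$$
\|Tf\|^2\le Cb\,\mathcal E(f),\qquad\mathcal E(Tf)\le C\mathcal E(f),\qquad|f-c_i(f)|\le2|Tf|\ \text{ on }K_i. \tag{11}
$$

*Step 4: the groups.* Let $\mathcal F_0$ be spanned by the eigenvectors with $\lambda_j\le1$. By (10), Lemma 3 applies with $K=\bigcup K_i$, $\beta=Cb$ and $\mathcal F=\mathcal F_0+T\mathcal F_0$. For each $i$, unite the trees rooted in $K_i$ into one group, which is connected because $K_i$ is. Every remaining tree is its own group. There are at most $Cd$ groups.

If $p$ has root $o\in K_i$, then
$$
|f_p-c_i(f)|\le|f_p-f_o|+2|(Tf)_p-(Tf)_o|+2|(Tf)_p| .
$$
In the remaining trees, compare $f_p$ with $f_o$. Lemma 3 and (11) now give $V_{\mathcal P}(f)\le Cb\,\mathcal E(f)$ for $f\in\mathcal F_0$.

Every eigenvalue above $1$ is at least $1/(4b)$. So for $f\perp\mathcal F_0$ we have $V_{\mathcal P}(f)\le\|f\|^2\le4b\,\mathcal E(f)$. Finally, $V_{\mathcal P}(f_0+f_1)\le2V_{\mathcal P}(f_0)+2V_{\mathcal P}(f_1)$, and $\mathcal E$ adds over the two subspaces. ∎

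By rescaling, any weighted graph with $\lambda_{k+1}\ge b_0^{-2}\lambda_k$ has a partition into $O(k)$ connected parts with $V_{\mathcal P}\le C\mathcal E/\lambda_{k+1}$. Neither the required ratio nor the constants depend on $k$.

### 3.4 Replacing a random partition by a fixed one

**Proposition 3.** *For every random partition $\mathcal P'$ of the clusters, there is a fixed partition $\mathcal P$, not necessarily connected, with*
$$
|\mathcal P|\le C\,E|\mathcal P'|,\qquad V_{\mathcal P}(f)\le30\,E\,V_{\mathcal P'}(f)\quad\text{for all }f.
$$

*Proof.* Let $Z$ be the expected projection onto functions constant on the parts of $\mathcal P'$. It is stochastic and self-adjoint, with $0\preceq Z\preceq I$ and $k:=\operatorname{tr}Z=E|\mathcal P'|$. In this proof,
$$
\mathcal D(f)=E\,V_{\mathcal P'}(f)=\langle f,(I-Z)f\rangle.
$$
Treating irreducible blocks separately, we may assume that only constants have $\mathcal D=0$. Let $\mathcal F\subseteq\mathbf 1^\perp$ be spanned by the eigenvectors of $Z$ with eigenvalue at least $\frac12$. Then $\dim\mathcal F\le2k$, and we give $\mathcal F$ the inner product $\mathcal D$.

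We first choose centers. Consider the forms
$$
\xi_p(g)=n_p(Zg)_p^2\quad(g\text{ arbitrary}),\qquad\eta_p(f)=\tfrac12n_p\sum_qZ_{pq}(f_p-f_q)^2\quad(f\in\mathcal F).
$$
Their sums over $p$ are $\|Zg\|^2$ and $\mathcal D(f)$. Apply Lemma 2 to $\xi_p\oplus\eta_p$, with $d=3k$ and $r=0$. We obtain weights supported on a set $O$ of size at most $Ck$, with
$$
\sum s_p\xi_p(g)\ge\|Zg\|^2-\tfrac12\|g\|^2\ge\tfrac12\|g\|^2-2\mathcal D(g),\qquad\sum s_p\eta_p(f)\le\tfrac32\mathcal D(f).
$$
Taking $g=\mathbf 1$ shows that $O$ is nonempty.

Let $f$ be vector-valued with coordinates in $\mathcal F$, and set $g_p=\min_{o\in O}\|f_p-f_o\|$. Then $\mathcal D(g)\le\mathcal D(f)$. For $o\in O$, Jensen's inequality gives $\xi_o(g)\le2\eta_o(f)$. Hence $\|g\|^2\le10\,\mathcal D(f)$.

Such functions $f$ represent all positive semidefinite matrices on $\mathcal F$. The minimax theorem therefore provides probability vectors $(\pi_{po})_{o\in O}$ with
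$$
\sum_{p,o}n_p\pi_{po}(f_p-f_o)^2\le10\,\mathcal D(f)\qquad(f\in\mathcal F).
$$

Apply Lemma 2 to these summands divided by 10, preserving the $Q$ row sums of $\pi$. All but $Ck$ clusters then have a single center. Group them by center, and leave the others as singletons. This gives $V_{\mathcal P}\le15\,\mathcal D$ on $\mathcal F$. On the span of the eigenvectors with eigenvalue below $\frac12$, we have $V_{\mathcal P}\le2\mathcal D$. Splitting $f$ as in Step 4 completes the proof. ∎

## 4. Network performance analysis

**Theorem 1** (Merging on an arbitrary network). *In the matched case, for every $\tau\ge0$ there is a merging $\mathcal P$ with*
$$
R(\mathcal P)\le C\,R(\tau).
$$
*It does not depend on the tasks, on $\delta$, or on the noise level. For $\tau>0$, the factor can also be taken to be $\alpha=\frac12+\sqrt{\frac14+\frac1b}$. This is less than $3$ whenever some $\tau\lambda_j$ lies in $[\frac13,3]$.*

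*Proof.* For $\tau=0$, merge nothing. Otherwise apply Proposition 1 to $\tau\Lambda$ with $k=\min(Q,\lceil\alpha t_0\rceil)\le\alpha\operatorname{tr}S$. If $k=Q$ there is no bias. If $k<Q$, then
$$
V_{\mathcal P}\le\frac{\tau\mathcal E}{\alpha-1}=\alpha b\tau\mathcal E,
$$
since $\alpha(\alpha-1)=1/b$. By (5), $R(\mathcal P)\le\alpha R(\tau)$. If some $\tau\lambda_j\in[\frac13,3]$, then $b\ge3/16$ and $\alpha<3$.

The factor $\alpha$ is bounded when $b>b_0$. When $b\le b_0$, use Proposition 2 and $d\le2\operatorname{tr}S$. ∎

**Theorem 2** (Loss from regularizing instead of merging). *In the matched case, for every merging $\mathcal P$ there is a $\tau$ with*
$$
R(\tau)\le\Big(1+\tfrac12\sqrt{Q/|\mathcal P|}\Big)R(\mathcal P).
$$
*The order $\sqrt Q$ cannot be improved.*

*Proof.* Let $k=|\mathcal P|$. If $k=Q$, take $\tau=0$. Otherwise some nonzero combination of the first $k+1$ eigenvectors has zero mean on every group. Hence $R(\mathcal P)\ge\delta^2/\lambda_{k+1}+\nu k$. Take $\tau=2\sqrt{Q/k}/\lambda_{k+1}$ in (5), and use $b\le\frac14$ and $\operatorname{tr}S\le k+Q/(\tau\lambda_{k+1})$. Sharpness is shown in Section 5.1. ∎

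**Remark 1** (Unequal nodes). Suppose $I\preceq R_{x,k}\preceq\kappa I$ and $\sigma_z^2\le\sigma_{z,k}^2\le\kappa\sigma_z^2$. Then Theorems 1 and 2 hold with an extra factor $\kappa^4$. To see this, let $M_0$ be the value of $M$ in (4) when $H=I$. We have $M_0\preceq M\preceq\kappa M_0$, and both $\|M^{-1}M_0\|$ and $\|M_0^{-1}M\|$ are at most $\kappa$. The variance is $\frac12\operatorname{tr}(M^{-1}\Pi G\Pi)$. The bias is $M^{-1}\tau\Lambda u$ for (1), and the residual of an $H$-orthogonal projection for a merging. Each term of (4) therefore changes by a factor between $\kappa^{-2}$ and $\kappa^2$.

**Theorem 3** (Asymmetric regularization). *Suppose every two clusters are joined by a link. For every similarity class, all nonnegative weights $\rho_{k\ell}$, symmetric or not, and every $\tau\ge0$, some merging satisfies $R(\mathcal P)\le CR(\tau)$. Some symmetric regularization also has risk at most $CR(\tau)$.*

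*Proof.* Fix $u\in\mathcal U$ and put $d_{pq}^2=E\|u_p-u_q\|^2$, a Euclidean squared distance. Let $r_p$ be the least $r>0$ with $r^2\,n(\{q:d_{pq}\le r\})\ge\nu$. These radii are a version of those used for facility location in [16], [17]. Inclusion of balls gives $|r_p-r_q|\le d_{pq}$. The open ball $O_p=\{q:d_{pq}<r_p\}$ satisfies $r_p^2\,n(O_p)\le\nu$.

*Step 1: tasks that are difficult for all clusters at once.* The matrix with entries
$$
\frac{2r_p^2r_q^2}{r_p^2+r_q^2+14d_{pq}^2}=2r_p^2r_q^2\int_0^\infty e^{-tr_p^2}e^{-tr_q^2}e^{-14td_{pq}^2}\,dt
$$
is positive semidefinite, because Gaussian kernels are. Let it be the covariance matrix of centered random variables $\phi_p$. Then $E\phi_p^2=r_p^2$ and
$$
E(\phi_p-\phi_q)^2=\frac{(r_p^2-r_q^2)^2+14d_{pq}^2(r_p^2+r_q^2)}{r_p^2+r_q^2+14d_{pq}^2}\le16d_{pq}^2 .
$$
So $\phi/4$, placed in one coordinate, belongs to $\mathcal U$.

With $z=d_{pq}/r_p$, the bound $r_q\le(1+z)r_p$ gives
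$$
\frac{E[\phi_p(\phi_p-\phi_q)]}{r_p^2}\ge\frac{13z^2-2z}{2+2z+15z^2}.
$$
The right side is always at least $-1/26$, and is at least $1/2$ for $z\ge1$.

Let $\sigma=\sum_{q\in O_p}S_{pq}$. If $\sigma\le\frac14$, averaging over $q$ and applying Cauchy–Schwarz gives
$$
E\big[(\phi-S\phi)_p^2\big]/16\ge\big(\tfrac38-\tfrac1{104}\big)^2r_p^2/16\ge r_p^2/128 .
$$
If $\sigma>\frac14$, put $g(t)=\sum_{q\in O_p}P_t(p,q)\in[0,1]$. Hölder's inequality gives
$$
\sigma^3=\Big(\int_0^\infty e^{-t}g\,dt\Big)^3\le4\int_0^\infty e^{-2t}g^3\,dt\le4\int_0^\infty e^{-2t}g^2\,dt .
$$
By Cauchy–Schwarz in (2), $\nu v_p\ge\nu\sigma^3/(2n(O_p))\ge r_p^2/128$. Summing over $p$ in both cases,
$$
\sum_pn_pr_p^2\le128\,R(\tau). \tag{12}
$$

*Step 2: a partition for known tasks.* Scan the clusters by increasing $r_p$. Make $p$ a center unless an earlier center lies within distance $2r_p$, in which case assign $p$ to it. The resulting partition has $E\,V_{\mathcal P}(u)\le4\sum n_pr_p^2$.

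The closed balls of radius $r_o$ around the centers $o$ are disjoint. Every $q$ in such a ball has $r_q\ge r_o/2$. Otherwise $q$ was scanned before $o$, and an earlier center would lie within $r_o+2r_q<2r_o$ of $o$. So each ball contributes at least $\nu/4$ to $\sum n_qr_q^2$. By (12),
$$
E\,V_{\mathcal P}(u)+\nu|\mathcal P|\le1024\,R(\tau).
$$

*Step 3: one partition for all tasks.* The last expression is affine in the Gram matrix of $u$ minus its network mean. These matrices form a compact convex set. By the minimax theorem, a single random partition satisfies the same bound in expectation for every $u\in\mathcal U$. Proposition 3 turns it into a fixed partition with $R(\mathcal P)\le CR(\tau)$. Its groups are connected by the adjacency hypothesis.

Finally, put unit weights on the inter-cluster links inside each group, and zero weights elsewhere. As the strength tends to infinity, $S$ tends to the projection onto functions constant on groups. The risk of this symmetric regularization thus tends to $R(\mathcal P)$. ∎

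## 5. Examples

### 5.1 Two weakly coupled communities

Take $Q=2m$ single-node clusters, forming two complete graphs with edge weights $1/m$. Join them by a perfect matching with weights $1/(2\sqrt m)$, and let $\delta^2=\nu$. Merging each complete graph gives $V_{\mathcal P}\le\mathcal E$, so $R(\mathcal P)\le3\nu$.

The spectrum of $\Lambda$ contains $0$, $m^{-1/2}$, and the eigenvalue $1$ with multiplicity $m-1$. If $\tau\ge\sqrt m$, the bias term in (5) is at least $\nu\sqrt m/4$. If $\tau\le\sqrt m$, then $\operatorname{tr}S\ge1+(m-1)/(1+\sqrt m)=\sqrt m$. Hence
$$
R(\tau)\ge\frac{\sqrt m}{12}\,R(\mathcal P)\qquad\text{for every }\tau.
$$

### 5.2 Similar tasks without links

Theorem 1 allows any topology and Theorem 3 allows any class. No constant covers both at once.

For $j=1,\dots,J$, take $2^j$ rings, each of $m$ clusters with $8^{J-j}$ nodes, where $m$ is large compared with $2^J$. Connect the rings by fewer than $2^{J+1}$ extra links of zero weight. Require all clusters at position $x\in\mathbb Z_m$ to share one task $u_x$, with $\sum_xE\|u_{x+1}-u_x\|^2\le m$. Let $\nu=8^J$.

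On the rings of type $j$, choose $\tau\gamma=8^{J-j}\tau_j$ with $\tau_j=4^jJ^{2/3}$. Diagonalizing the ring Laplacian bounds the bias term by
$$
8^JmJ^{2/3}\,\sup_{\lambda>0}\sum_j\frac{\tau_j\lambda}{(1+\tau_j\lambda)^2}\le C\,8^JmJ^{2/3}.
$$
Each ring contributes asymptotically $m/\sqrt{1+4\tau_j}$ to $\operatorname{tr}S$. So $R(\tau)\le C\,8^JmJ^{2/3}$ for large $m$.

Now take any merging, and give the $u_x$ the distances of a regular $m$-gon with unit sides. Cutting the extra links splits the groups into arcs, adds fewer than $2^{J+1}$ groups, and does not increase $V_{\mathcal P}$. An arc of $l$ clusters of type $j$ contributes at least
$$
c\,8^{J-j}(l^3-l)+8^J\ge c\,8^J2^{-j}\,l
$$
to (3). Summing over all arcs gives $R(\mathcal P)\ge c\,8^JmJ$ for large $m$. The ratio of the two risks is at least $cJ^{1/3}$, which is unbounded.

## 6. Conclusion and perspectives

When similarity is measured by the regularizer, the combination step of clustered diffusion LMS can replace the regularization step on every network, at a constant cost in worst-case MSD. The reverse replacement can cost order $\sqrt Q$. Among mutually adjacent clusters, asymmetric weights improve the worst case by at most a constant factor under any similarity class.

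These comparisons concern the steady state, with weights held fixed as $\mu\to0$, and they are not claimed for each individual task configuration. Apart from the factor $\alpha$, the universal constants are large and have not been optimized. It remains open whether merging matches asymmetric regularization on sparse networks when the similarity constraints involve only neighboring clusters.
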